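# One Solver Step per Update Minimizes the Slow-Drift Tracking Error of Computation-Limited Distributed Adaptive Spatial Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Adaptive Signal Fusion (DASF) algorithm tracks an optimal spatial filter in a sensor network by letting the nodes take turns on a compressed local problem. With an iterative local solver, one must choose the number of steps $n$ spent on each turn. We study this choice for smooth problems with fixed equality constraints and for solvers of majorization type, such as short-step projected gradient descent and the power method. We assume exact statistics and a compressed constraint qualification, and work to leading order in the drift speed. If time is measured in solver steps, we prove that the tracking error is non-decreasing in $n$, under both worst-case drift and isotropic random-walk drift. A single step is thus the best constant choice for every such instance, network topology and prescribed update order. We also quantify the effect of a communication overhead, and bound the loss with respect to an exact solver in terms of the local accuracy alone. The analogous claim for the asymptotic convergence rate is false: in round-robin order, two gradient steps per turn can converge arbitrarily many times faster than one.

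## I. Introduction

The nodes of a wireless sensor network can combine their channels into a spatial filter, for instance to estimate a target signal or to maximize a signal-to-noise ratio (Max-SNR). The optimal filter depends on network-wide statistics, and it moves when the sources or the environment change. The DASF algorithm [2], [3] follows it without centralizing the raw data. At each iteration, one node receives compressed signals from the others and solves a small version of the original problem.

Hovine and Bertrand [1] studied the convergence of DASF when this local solve is replaced by a few steps of an iterative method. Their analysis does not say how many steps to take, but their Max-SNR experiment suggests an answer. A modest number of power steps matched the exact solver per iteration, and a single step was the fastest option per unit of computation. This led them to recommend inexact solvers for tracking.

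It is not obvious that this observation reflects a general law. Later steps on a local problem achieve less than the first one, but they also change the point from which the next node starts. The updates of different nodes do not commute, so runs with different step counts soon follow different trajectories.

We show that the law holds exactly for the tracking error, and fails for the asymptotic rate. Our results concern smooth equality-constrained problems near a minimizer (Assumptions 1 and 2), exact statistics, and solvers that minimize an upper model of the local cost (Definition 1). Tracking errors are taken to leading order in the drift speed.

- **Tracking.** When computation sets the pace, the error under worst-case drift and under isotropic random-walk drift is non-decreasing in the number $n$ of steps per turn, for every topology and prescribed order. If a turn also carries an overhead of $c$ steps, raising $n$ reduces the random-walk error by a factor of at most $1+c/n$ (Theorem 1).
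- **Distance to the exact solver.** If a turn contracts the local error by $\rho^n$, then the random-walk error at equal drift per iteration is within a factor $(1+\rho^n)/(1-\rho^n)$ of that of exact DASF. The network size and the order do not enter (Theorem 2).
- **Asymptotic rate.** In round-robin order, a second gradient step can multiply the rate by an arbitrarily large factor (Theorem 3).

The effect of inner iterations has been studied for nested linear iterations under non-negativity assumptions [4], for subspace correction methods [5], and through complexity bounds for inexact block coordinate descent [6]. The value of local steps is also an active question for distributed sums of local costs [7]. Upper bounds on complexity do not rank two values of $n$ on a given instance, and for cyclic orders they carry factors that grow with the problem size [8]. The closest instance-wise comparison that we know of is Cordes' inequality $\|A^sB^s\|\le\|AB\|^s$, for $A,B\succeq0$ and $0<s\le1$ [9]. It involves only two operators, and the multivariate versions in [10] involve complex powers, which no real solver implements.

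Our main tool (Lemma 3) is in the spirit of the operator Schwarz–Pick and Harnack inequalities [11]. Its use for random drift is akin to the reduction of asymptotic variance by non-reversible dynamics [12]. We give a direct proof.

Sections II and III describe the problem and the algorithm. Section IV contains the tracking results, and Section V treats convergence under fixed statistics. Section VI concludes.

## II. Problem Statement

Node $k\in\{1,\dots,K\}$ observes an $M_k$-channel signal $\mathbf y_k$. These signals are stacked in $\mathbf y\in\mathbb R^M$, and a filter $X\in\mathbb R^{M\times Q}$ is partitioned accordingly into blocks $X_k$. The network has to solve

$$\min_X\ f(X,\theta)\quad\text{s.t.}\quad h_j(X)=0,\ \ j\in\mathcal J, \tag{1}$$

where $\mathcal J$ is finite and possibly empty, and $\theta$ describes the statistics that change over time. As in [1], [2], the functions depend on $X$ through $X^T\mathbf y$ and through products $X^TB$ with known matrices. The constraints do not depend on $\theta$.

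Let $X^\star$ be a local minimizer for $\theta=0$ at which the $\nabla h_j(X^\star)$ are linearly independent. Let $\lambda_j^\star$ be its multipliers, $H$ the Hessian of the Lagrangian $f+\sum_j\lambda_j^\star h_j$ at $X^\star$, and $\mathcal T$ the tangent space of the feasible set. The form

$$\langle E,E'\rangle\triangleq\tfrac12\langle E,HE'\rangle_F \tag{2}$$

is positive semidefinite on $\mathcal T$. The *error space* $\mathcal E$ is the quotient of $\mathcal T$ by the null space of (2), equipped with this inner product. The quotient discards directions that cost nothing to second order, such as rotations of a PCA basis. We assume $\mathcal E\ne\{0\}$, and write $[E]\in\mathcal E$ for the class of the Euclidean projection of a matrix $E$ onto $\mathcal T$. Norms, adjoints and covariances on $\mathcal E$ always refer to (2).

**Assumption 1.** *The functions $f$ and $h_j$ are smooth near $(X^\star,0)$. The parameter $\theta$ ranges over a neighborhood of $0$ in $\mathcal E$, and (1) has a smooth family of local minimizers $X^\star(\theta)$ with $X^\star(0)=X^\star$ and*

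$$[X^\star(\theta)-X^\star]=\theta+O(\|\theta\|^2). \tag{3}$$

Condition (3) says that the drift can move the optimum in every direction, and labels each drift by the displacement that it causes. For a Wiener filter with a non-singular sensor covariance, it is obtained by varying the cross-correlation with the target. For Max-SNR or PCA with an eigengap, it is obtained by varying the signal covariance.

If $X$ is feasible and $X-X^\star$ and $\theta$ are $O(\delta)$, then $X-X^\star(\theta)$ lies within $O(\delta^2)$ of $\mathcal T$. Expanding the Lagrangian around $X^\star(\theta)$ gives

$$f(X,\theta)-f(X^\star(\theta),\theta)=\big\|[X-X^\star(\theta)]\big\|^2+O(\delta^3). \tag{4}$$

## III. DASF Overview

Iteration $i$ uses an updating node $q$ and a spanning tree rooted at $q$. We call this pair a *configuration*, and the sequence of configurations the *order*. The order is arbitrary but prescribed: it does not depend on the iterates or on the drift. An iteration has three stages [1], [2].

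1. **Data aggregation.** The signals $X_k^{iT}\mathbf y_k$ are summed along each branch of the tree. Together with its own channels, node $q$ then holds $C^T\mathbf y$, where $C=C(X^i)$. This matrix has an identity block for node $q$, and one block column per branch, which contains the $X_k^i$ of that branch. We have $X^i=C\tilde X^0$ with $\tilde X^0=[X_q^{iT},I_Q,\dots,I_Q]^T$.

2. **Local solution.** Starting from $\tilde X^0$, node $q$ performs $n$ solver steps on
$$\min_Y\ \tilde f(Y)\triangleq f(CY,\theta^i)\quad\text{s.t.}\quad h_j(CY)=0,\ \ j\in\mathcal J, \tag{5}$$
where $\theta^i$ denotes the statistics at the start of the iteration. Call the result $\tilde X^n$.

3. **Parameter update.** The network sets $X^{i+1}=C\tilde X^n$.

As in [1], estimation errors in the statistics are neglected. For a given configuration, let $C_\star$ and $\tilde X_\star$ be the values of $C$ and $\tilde X^0$ at $X^i=X^\star$. We call $(\tilde X,C,\theta)=(\tilde X_\star,C_\star,0)$ the *reference point*, and set $\tilde{\mathcal T}\triangleq\{\Delta\mid C_\star\Delta\in\mathcal T\}$.

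**Assumption 2.** *For every configuration in use, the matrices $C_\star^T\nabla h_j(X^\star)$, $j\in\mathcal J$, are linearly independent.*

In fully-connected networks, this follows from the compressed constraint qualification of [1].

## IV. Tracking with Inexact Local Solvers

### A. Majorizing Solvers

**Definition 1 (Majorizing solver).** *A step of a majorizing solver maps $\tilde X$ to a local minimizer, over the feasible set of (5), of a model $u(Y;\tilde X,C,\theta)$. The model is smooth in all its arguments near the reference point, and:*

- *(M1) $\nabla_Yu(\tilde X;\tilde X,C,\theta)=C^T\nabla f(C\tilde X,\theta)$.*
- *(M2) At the reference point and $Y=\tilde X_\star$, the Hessian $W\triangleq\nabla_Y^2u$ satisfies $W\succeq\nabla^2\tilde f$.*
- *(M3) The operator $W'\triangleq W+C_\star^T\big(\sum_j\lambda_j^\star\nabla^2h_j(X^\star)\big)C_\star$ is positive definite on $\tilde{\mathcal T}$. Near the reference point, the step returns the local minimizer that is close to $\tilde X_\star$.*

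The Appendix checks these conditions for projected gradient descent with short steps, the damped Newton method, the regularized exact solver and the power method.

The next lemma adapts the standard linearization of majorization–minimization methods [13]. Its point is that the dependence of $C$ on the iterate has no first-order effect.

**Lemma 1 (First-order error dynamics).** *Under Assumptions 1 and 2, consider DASF with a majorizing solver. For each $i$, there is a self-adjoint operator $T_i$ on $\mathcal E$ with $0\preceq T_i\preceq I$, which depends on the configuration but not on $n$, with the following property. If $X^i$ is feasible and $X^i-X^\star$ and $\theta^i$ are $O(\delta)$, then $X^{i+1}$ is feasible, $X^{i+1}-X^\star=O(\delta)$, and*

$$[X^{i+1}-X^\star(\theta^i)]=T_i^n\,[X^i-X^\star(\theta^i)]+O(\delta^2). \tag{6}$$

*Proof.* One step solves

$$\nabla_Yu+\sum_j\lambda_jC^T\nabla h_j(CY)=0,\qquad h_j(CY)=0. \tag{7}$$

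At the reference point, $(\tilde X_\star,\lambda^\star)$ is a solution by (M1). The Jacobian of (7) in $(Y,\lambda)$ is invertible there, by (M3) and Assumption 2. The implicit function theorem gives a unique nearby solution. It is a strict local minimizer, and it depends smoothly on $(\tilde X,C,\theta)$.

Let $(\tilde X,C,\theta)$ be within $O(\delta)$ of the reference point, with $C\tilde X$ feasible. Then $E\triangleq C\tilde X-X^\star(\theta)$ and $\Delta\triangleq Y-\tilde X$ are $O(\delta)$. So is $\lambda-\lambda^\star(\theta)$, where $\lambda^\star(\theta)$ contains the multipliers of $X^\star(\theta)$. By (M1) and the stationarity of $X^\star(\theta)$, the first equation of (7) becomes

$$W'\Delta+C^T\Big(HE+\sum_j\big(\lambda_j-\lambda_j^\star(\theta)\big)\nabla h_j(X^\star)\Big)=O(\delta^2). \tag{8}$$

The term in large parentheses is $O(\delta)$, so we may replace $C$ by $C_\star$. Since $X^\star(\theta)$, $C\tilde X$ and $CY$ are feasible, $E$ and $\Delta$ lie within $O(\delta^2)$ of $\mathcal T$ and $\tilde{\mathcal T}$, respectively.

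For $E\in\mathcal T$, define $\Delta_E\in\tilde{\mathcal T}$ by

$$\langle\Delta',W'\Delta_E\rangle_F=\langle C_\star\Delta',HE\rangle_F\qquad\forall\Delta'\in\tilde{\mathcal T}. \tag{9}$$

As $\Delta_E=0$ whenever $[E]=0$, the map $A[E]\triangleq[C_\star\Delta_E]$ is well defined on $\mathcal E$. Testing (8) against $\tilde{\mathcal T}$ removes the multipliers and yields $[E+C\Delta]=(I-A)[E]+O(\delta^2)$.

By (9), $2\langle[E'],A[E]\rangle=\langle\Delta_{E'},W'\Delta_E\rangle_F$, so $A$ is self-adjoint and positive semidefinite. Condition (M2) gives $W'\succeq C_\star^THC_\star$, and therefore

$$2\|A[E]\|^2=\langle C_\star\Delta_E,HC_\star\Delta_E\rangle_F\le\langle\Delta_E,W'\Delta_E\rangle_F=2\langle[E],A[E]\rangle. \tag{10}$$

Hence $A^2\preceq A$, and $T_i\triangleq I-A$ satisfies $0\preceq T_i\preceq I$. Applying this to each of the $n$ steps proves (6). ∎

By (9), the kernel of $A$ is the orthogonal complement of $[C_\star\tilde{\mathcal T}]$. The limit $T_i^\infty\triangleq\lim_nT_i^n$ is the orthogonal projector onto this kernel, whichever solver is used. It is also the operator of the exact solver $u=\tilde f$ whenever that solver satisfies (M3), because (10) is then an equality.

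### B. The Tracking Error

We measure time in solver steps. An iteration lasts $\ell\triangleq n+c$ time units, where the integer $c\ge0$ accounts for communication and other fixed costs. The *computation-limited* case $c=0$ is the one in which [1] compares solvers by their total number of steps.

The statistics drift in real time, regardless of the choice of $n$:

$$\theta^i=\delta\sum_{t=1}^{i\ell}v_t,\qquad v_t\in\mathcal E .$$

We start from $X^0=X^\star$, and evaluate each filter at the moment it is delivered. The mean excess cost over $m$ iterations is

$$L_m\triangleq\frac1m\sum_{i=1}^m\Big(f(X^i,\theta^i)-f(X^\star(\theta^i),\theta^i)\Big).$$

**Definition 2 (Tracking errors).** *The worst-case tracking error is*

$$\mathcal W_n\triangleq\lim_{m\to\infty}\lim_{\delta\to0}\ \delta^{-2}\sup\Big\{L_m\ \Big|\ \frac1{m\ell}\sum_{t=1}^{m\ell}\|v_t\|^2\le1\Big\}.$$

*The random-walk tracking error is*

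$$\mathcal R_n\triangleq\limsup_{m\to\infty}\lim_{\delta\to0}\ \delta^{-2}\,\mathbb E[L_m],$$

*where the $v_t$ are i.i.d. and bounded, with zero mean and identity covariance. Both errors may be infinite.*

The first figure covers all drifts of a given mean-square speed. The second is the lag error used in the analysis of adaptive filters [14], for a drift that is isotropic in the geometry (2) of the cost.

To compute them, let $Z$ be the block down-shift $(e_1,\dots,e_m)\mapsto(0,e_1,\dots,e_{m-1})$, and define on $\mathcal E^m$

$$F_{n,m}\triangleq\big(I-Z\operatorname{blkdiag}(T_1^n,\dots,T_m^n)\big)^{-1}. \tag{11}$$

Define $\hat F_{n,m}$ in the same way from the maps $\hat T_i:\Sigma\mapsto T_i\Sigma T_i$. These act on the operators on $\mathcal E$, equipped with the trace inner product. They are self-adjoint, and their eigenvalues are products of two eigenvalues of $T_i$, so $0\preceq\hat T_i\preceq I$. With $\mathbb I\triangleq(I,\dots,I)$, set

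$$G_n\triangleq\lim_{m\to\infty}\|F_{n,m}\|,\qquad J_n\triangleq\limsup_{m\to\infty}\frac1m\langle\mathbb I,\hat F_{n,m}\mathbb I\rangle .$$

The first limit exists because $F_{n,m}$ is a leading block of $F_{n,m+1}$. These definitions also apply to $n=\infty$.

**Lemma 2 (Tracking errors as operator gains).** *In the setting of Lemma 1,*

$$\mathcal W_n=(n+c)^2G_n^2\qquad\text{and}\qquad\mathcal R_n=(n+c)J_n .$$

*Proof.* Fix $m$. Let $e^i\triangleq[X^i-X^\star(\theta^i)]$ and $\delta w^i\triangleq\theta^{i-1}-\theta^i$. In both models, $w=(w^1,\dots,w^m)$ is uniformly bounded. By induction, (3) and (6) give

$$e^{i+1}=T_i^ne^i+\delta w^{i+1}+O(\delta^2),\qquad e^0=0. \tag{12}$$

Thus $(e^1,\dots,e^m)=\delta F_{n,m}w+O(\delta^2)$. By (4), $\delta^{-2}L_m\to\|F_{n,m}w\|^2/m$, uniformly over the drifts.

Each $-w^i$ is a sum of $\ell$ consecutive $v_t$. In the worst-case model, the Cauchy–Schwarz inequality gives $\|w\|^2\le m\ell^2$. Every such $w$ is attained by keeping $v_t$ constant within each iteration. This proves the first formula.

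In the random model, the $w^i$ are independent, with zero mean and covariance $\ell I$. The $i$-th block of $F_{n,m}w$ then has covariance $\ell\Sigma_i$, where $\Sigma_1=I$ and $\Sigma_{i+1}=T_i^n\Sigma_iT_i^n+I$. Hence $(\Sigma_1,\dots,\Sigma_m)=\hat F_{n,m}\mathbb I$ and $\sum_i\operatorname{tr}\Sigma_i=\langle\mathbb I,\hat F_{n,m}\mathbb I\rangle$. ∎

### C. A Comparison Inequality

In (11), the solver enters only through the block-diagonal factor, and two powers of that factor commute. All interaction between the nodes goes through $Z$, about which we will only use $\|Z\|\le1$. Define

$$\phi(t)\triangleq\frac{1-t}{1+t}.$$

**Lemma 3 (Comparison).** *Let $A$, $B$ and $Z$ be operators on a finite-dimensional real inner product space, with $\|Z\|\le1$, and let $\nu\ge1$. Suppose that $A$ and $B$ have a common orthonormal eigenbasis, whose eigenvalue pairs $(a,b)$ satisfy*

$$0\le b\le a\le1,\qquad\phi(b)\le\nu\,\phi(a). \tag{13}$$

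*Suppose that $F_A\triangleq(I-ZA)^{-1}$ and $F_B\triangleq(I-ZB)^{-1}$ exist. Let $p_A(x)\triangleq2\langle x,F_Ax\rangle-\|x\|^2$, and define $p_B$ likewise. Then $p_A,p_B\ge0$, and*

$$\nu^{-1}\|F_B\|\le\|F_A\|\le\nu\|F_B\|, \tag{14}$$

$$\nu^{-1}p_B(x)\le p_A(x)\le\nu\,p_B(x)\qquad\forall x. \tag{15}$$

*Proof.* Put $\kappa\triangleq\sqrt\nu-1/\sqrt\nu$. For $\alpha,\beta\ge0$,

$$|\alpha-\beta|\le\kappa\sqrt{\alpha\beta}\iff\nu^{-1}\beta\le\alpha\le\nu\beta. \tag{16}$$

We first show that each eigenvalue pair satisfies

$$0\le a-b\le\frac\kappa2\sqrt{(1-a^2)(1-b^2)}. \tag{17}$$

If $a=1$, then (13) forces $b=1$. Otherwise, let $\alpha=\phi(a)$ and $\beta=\phi(b)$. Then

$$a-b=\frac{2(\beta-\alpha)}{(1+\alpha)(1+\beta)},\qquad\sqrt{(1-a^2)(1-b^2)}=\frac{4\sqrt{\alpha\beta}}{(1+\alpha)(1+\beta)},$$

and (17) follows from (13) and (16).

Given $x$ and $y$, let $\xi=F_Bx$ and $\zeta=F_A^*y$, so that $\xi-x=ZB\xi$ and $\zeta-y=AZ^*\zeta$. Since $\|Z\|\le1$,

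$$p_B(x)=\|\xi\|^2-\|ZB\xi\|^2\ge\langle\xi,(I-B^2)\xi\rangle\ge0,$$

$$p_A(y)=\|\zeta\|^2-\|AZ^*\zeta\|^2\ge\langle Z^*\zeta,(I-A^2)Z^*\zeta\rangle\ge0.$$

The resolvent identity $F_A-F_B=F_AZ(A-B)F_B$ gives $\langle y,(F_A-F_B)x\rangle=\langle Z^*\zeta,(A-B)\xi\rangle$. Expand this in the common eigenbasis, and apply (17) and the Cauchy–Schwarz inequality. This yields

$$|\langle y,(F_A-F_B)x\rangle|\le\frac\kappa2\sqrt{p_A(y)\,p_B(x)}. \tag{18}$$

For $y=x$, this reads $|p_A(x)-p_B(x)|\le\kappa\sqrt{p_A(x)p_B(x)}$, which is (15) by (16).

For unit vectors, $p_A(y)\le2\|F_A\|$ and $p_B(x)\le2\|F_B\|$. Hence (18) gives

$$\big|\|F_A\|-\|F_B\|\big|\le\|F_A-F_B\|\le\kappa\sqrt{\|F_A\|\|F_B\|},$$

which is (14) by (16). ∎

### D. Optimality of a Single Step

**Theorem 1 (Diminishing returns of local computation).** *Under Assumptions 1 and 2, consider DASF with a majorizing solver, on any connected network and with any prescribed order. For all integers $1\le n\le n'$,*

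$$\mathcal W_n\le\Big(1+\frac cn\Big)^2\mathcal W_{n'}\qquad\text{and}\qquad\mathcal R_n\le\Big(1+\frac cn\Big)\mathcal R_{n'}. \tag{19}$$

*In particular, if $c=0$, both tracking errors are non-decreasing in $n$, and both are minimized by $n=1$.*

*Proof.* The function $s\mapsto\phi(e^{-s})=\tanh(s/2)$ is concave on $[0,\infty)$ and vanishes at $0$. Therefore

$$\phi(t^{n'})\le\frac{n'}n\,\phi(t^n)\qquad\forall t\in[0,1]. \tag{20}$$

Lemma 3 thus applies with $\nu=n'/n$ to the $n$-th and $n'$-th powers of $\operatorname{blkdiag}(T_1,\dots,T_m)$. It gives $n\|F_{n,m}\|\le n'\|F_{n',m}\|$.

The lemma applies in the same way to the $\hat T_i$. Since $2\langle x,F_Ax\rangle=p_A(x)+\|x\|^2$ and $\nu\ge1$, inequality (15) at $x=\mathbb I$ gives

$$n\langle\mathbb I,\hat F_{n,m}\mathbb I\rangle\le n'\langle\mathbb I,\hat F_{n',m}\mathbb I\rangle. \tag{21}$$

Letting $m\to\infty$, we obtain $nG_n\le n'G_{n'}$ and $nJ_n\le n'J_{n'}$. Lemma 2 now yields (19), because $n+c=(1+c/n)\,n$ and $n'\le n'+c$. ∎

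**Remark 1 (Sharpness).** Take a fully-connected network of uncorrelated, unit-variance, single-channel nodes, and the Wiener filter that estimates the sum of the channels. Gradient descent gives $T_i=tI$, where the step size sets $t\in(0,1)$. Then $G_n=1/(1-t^n)$ and $J_n=K/(1-t^{2n})$. As $t\to1$, both $\mathcal R_n/\mathcal R_{n'}$ and $\sqrt{\mathcal W_n/\mathcal W_{n'}}$ tend to $(1+c/n)/(1+c/n')$. No smaller factor in (19) is therefore valid for all $n'$.

If the order is random, we also obtain a choice of $n$ that requires no knowledge of the data: compute for as long as the overhead lasts.

**Corollary 1 (Balanced turns).** *In the setting of Theorem 1, let $c\ge1$ and let the configurations be i.i.d. and independent of the drift. Include them in the expectation that defines $\mathcal R_n$. Then $\mathcal R_c\le2\inf_{n\ge1}\mathcal R_n$.*

*Proof.* Lemma 2 remains valid with $\hat F_{n,m}$ replaced by its expectation. Averaging (21) gives $\mathcal R_c\le2\mathcal R_n$ for $n\ge c$.

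Now let $U_n\triangleq\mathbb E[\hat T_i^n]$. By independence, $\mathbb E[\Sigma_{i+1}]=U_n\mathbb E[\Sigma_i]+I$. Hence

$$J_n=\sum_{j\ge0}\langle I,U_n^jI\rangle=\lim_{s\uparrow1}\big\langle I,(\mathrm{Id}-sU_n)^{-1}I\big\rangle.$$

We have $0\preceq U_{n+1}\preceq U_n\preceq\mathrm{Id}$, and inversion reverses the order of positive definite operators. So $J_n$ is non-increasing. For $n<c$, this gives $\mathcal R_c=2cJ_c\le2cJ_n\le2\mathcal R_n$. ∎

The other observation of [1] compares solvers per iteration rather than per unit of time. The relevant quantities are then $G_n$ and $J_n$, which describe the errors at equal drift per iteration. Let $\rho<1$ be the largest eigenvalue other than $1$ among the finitely many distinct $T_i$, with $\rho=0$ if there is none. It is the convergence factor of the solver on the local problems.

**Theorem 2 (Distance to the exact solver).** *In the setting of Theorem 1, let $\nu=(1+\rho^n)/(1-\rho^n)$. Then*

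$$\nu^{-1}G_\infty\le G_n\le\nu\,G_\infty\qquad\text{and}\qquad\nu^{-1}J_\infty\le J_n\le\nu\,J_\infty.$$

*Proof.* Each eigenvalue pair of $(T_i^n,T_i^\infty)$, and of $(\hat T_i^n,\hat T_i^\infty)$, is either $(1,1)$ or $(a,0)$ with $0\le a\le\rho^n$. In both cases, (13) holds with $\nu=1/\phi(\rho^n)$. Apply both sides of (14) and (15) as in the proof of Theorem 1. ∎

For example, reducing the local error tenfold on each turn gives $\nu=11/9$, however large or ill-conditioned the network-wide problem is. For Max-SNR with the power method, the Appendix shows that $\rho$ is at most the ratio of the two largest generalized eigenvalues.

**Remark 2 (Fixed subspaces).** Consider block coordinate descent or a multiplicative Schwarz method on a positive definite quadratic cost with a moving minimizer. If each inner step acts on the error as a self-adjoint operator $0\preceq T_i\preceq I$, then (4) and (12) hold without remainder. The results above then apply at every drift speed.

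## V. Convergence under Fixed Statistics

Now let $\theta=0$ throughout. By Lemma 1, a window of $m$ iterations multiplies a small error by $\Phi_n\triangleq T_m^n\cdots T_1^n$, to first order.

**Proposition 1 (Transient).** *In the setting of Theorem 1, for every $m$ and all $1\le n\le n'$,*

$$\phi(\|\Phi_{n'}\|)\le\frac{n'}n\,\phi(\|\Phi_n\|). \tag{22}$$

*Proof.* Choose unit vectors $x,y$ with $\Phi_nx=\|\Phi_n\|y$, and let $0<s<1$. Use Lemma 3 as in the proof of Theorem 1, but with the contraction

$$Z(e_1,\dots,e_m)=(s\langle y,e_m\rangle x,\ e_1,\dots,e_{m-1}).$$

The inverses exist because $(ZA)^m$ and $(ZB)^m$ have norm at most $s$.

For $\bar x=(x,0,\dots,0)$, the first block of $F_A\bar x$ is $x/(1-s\langle y,\Phi_nx\rangle)$. Hence $p_A(\bar x)=1/\phi(s\|\Phi_n\|)$. Similarly,

$$p_B(\bar x)=1/\phi\big(s\langle y,\Phi_{n'}x\rangle\big)\le1/\phi\big(s\|\Phi_{n'}\|\big).$$

Now (15) gives $\phi(s\|\Phi_{n'}\|)\le(n'/n)\,\phi(s\|\Phi_n\|)$. Let $s\to1$. ∎

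Suppose that the order is periodic and that $m$ is a multiple of the period. Since $-\log t\ge2\phi(t)$ on $(0,1]$, inequality (22) gives

$$\|\Phi_1^n\|\le\exp\big(-2\phi(\|\Phi_n\|)\big).$$

The products $\Phi_1^n$ and $\Phi_n$ use the same number of solver steps. If some budget halves every small error with $n$ steps per turn, then the same budget with one step per turn multiplies every small error by at most $e^{-2/3}<0.52$, to first order.

Let $r_n$ be minus the logarithm of the spectral radius of $\Phi_n$ over one period. For an unconstrained problem with $H\succ0$, the operator $\Phi_n$ is the Jacobian of one period of DASF at $X^\star$. If $r_n>0$, then $e^{-r_n}$ is its worst-case root-convergence factor [15, Theorem 10.1.4].

In the back-and-forth order $1,\dots,K,K,\dots,1$, with a fixed tree for each node, $\Phi_n$ is self-adjoint. Its norm equals its spectral radius, and (22) gives $nr_1\ge2\tanh(r_n/2)$. For the round-robin order $1,\dots,K$, no bound of this kind holds.

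**Theorem 3 (Failure for the asymptotic rate).** *For all integers $n\ge2$ and $D\ge1$, there is a strongly convex Wiener filtering problem with $Q=1$, on a fully-connected network with two channels per node, such that round-robin DASF with a majorizing gradient solver has*

$$0<D\,r_1<r_n<1.$$

*The number of nodes depends on $n$ and $D$.*

The construction makes $D$ slow modes coalesce when $n$ steps are used. This resembles the coalescence of two eigenvalues at the optimal over-relaxation parameter [16].

*Proof.* Let $\mathbf 1$ denote an all-ones vector, and let $S_K$ be the $K\times K$ matrix with entries $\operatorname{sign}(k-l)$.

*Step 1: the problem.* Let $V\in\mathbb R^{K\times D}$ satisfy $\mathbf 1^TV=0$ and $K>D$. For $\varepsilon,\eta>0$, set

$$R=\mathbf 1\mathbf 1^T+\varepsilon\Lambda\succ0,\qquad\Lambda=\tfrac12(VV^T+\eta I)^{-1}.$$

Node $k$ observes two zero-mean channels $a_k$ and $g_k$. The vectors $(a_k)_k$ and $(g_k)_k$ are mutually uncorrelated, with covariances $I$ and $R/2$. The cost is $f(x)=\mathbb E[(x^T\mathbf y-\sum_ka_k)^2]$. The optimal filter has weight $1$ on every $a_k$ and weight $0$ on every $g_k$.

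We use gradient steps of size $1/2$, so $W=2I$. At the reference point, the local Hessian is diagonal, with entries $2$ and $R_{qq}$. Definition 1 therefore holds for small $\varepsilon$.

One linearized step at node $q$ removes the error on all channels $a_k$. It acts on the error $e\in\mathbb R^K$ of the channels $g_k$ by $e_q\leftarrow e_q-\frac12(Re)_q$. Hence $s\in\{1,n\}$ steps act by

$$e_q\leftarrow e_q-\omega_q(Re)_q,\qquad\omega_q=\frac{1-(1-R_{qq}/2)^s}{R_{qq}}.$$

A sweep multiplies $e$ by $I-N^{-1}R$, where $N$ is the sum of $\operatorname{diag}(1/\omega_q)$ and the strictly lower triangular part of $R$.

*Step 2: the limit $\varepsilon\to0$.* In this limit, $N$ tends to

$$N_0=\tfrac12\big(\gamma_sI+S_K+\mathbf 1\mathbf 1^T\big),\qquad\gamma_s\triangleq\frac{2^s+1}{2^s-1}.$$

The limiting sweep fixes $\mathbf 1^\perp$ pointwise and multiplies $\mathbf 1^Te$ by $2^{-sK}$. One eigenvalue thus tends to $2^{-sK}$, and the other $K-1$ tend to $1$.

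A number $1-\varepsilon\zeta$ is an eigenvalue exactly when $\det(R-\varepsilon\zeta N)=0$. Taking a Schur complement along $\mathbf 1$ gives

$$\varepsilon^{1-K}\det(R-\varepsilon\zeta N)\to K\det\big((\Lambda-\zeta N_0)|_{\mathbf 1^\perp}\big),$$

locally uniformly in $\zeta$, where $|_{\mathbf 1^\perp}$ denotes compression to $\mathbf 1^\perp$. The limit is a polynomial of degree $K-1$. Its roots are the numbers $1/\tau$, where $\tau$ ranges over the eigenvalues on $\mathbf 1^\perp$ of

$$(VV^T+\eta I)\,\big(\gamma_sI+S_K|_{\mathbf 1^\perp}\big). \tag{23}$$

If $v$ is an eigenvector, then $\tau$ is a positive multiple of $\gamma_s v^*v+v^*S_Kv$. Since $S_K$ is skew-symmetric,

$$\operatorname{Re}\tau>0,\qquad|\operatorname{Im}\tau|\le\|S_K\|\operatorname{Re}\tau/\gamma_s. \tag{24}$$

By Hurwitz's theorem, $r_s/\varepsilon\to\min_\tau\operatorname{Re}(1/\tau)>0$.

*Step 3: the limit $\eta\to0$.* The eigenvalues of (23) tend to those of the $D\times D$ matrix

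$$P_s\triangleq\gamma_sV^TV+V^TS_KV,$$

together with $K-1-D$ zeros. The sector (24) does not depend on $\eta$, so $\operatorname{Re}(1/\tau)\to\infty$ for each eigenvalue that tends to zero.

It therefore suffices to find $V$ such that all eigenvalues of $P_n$ are arbitrarily close to $\gamma_n$, while $P_1$ has an eigenvalue arbitrarily close to a fixed real number larger than $D\gamma_n$.

*Step 4: the choice of $V$.* If $V$ has rows $b_k^T$, then

$$V^TS_KV=\sum_{k>l}\big(b_kb_l^T-b_lb_k^T\big).$$

This expression is additive over consecutive groups of rows that each sum to zero. The group $(x,y,-x,-y)$ contributes $2(yx^T-xy^T)$. Finitely many such groups can thus produce any skew-symmetric matrix, and we choose them to produce $\gamma_nS_D$.

Next, replace each row $b$ by $j$ consecutive copies of $b/j$. This leaves $V^TS_KV$ unchanged and divides $V^TV$ by $j$. Finally, append the group $(\mathbf 1/\sqrt2,-\mathbf 1/\sqrt2)$, which adds $\mathbf 1\mathbf 1^T$ to $V^TV$ and nothing to $V^TS_KV$. The resulting matrix satisfies $\mathbf 1^TV=0$, and as $j\to\infty$,

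$$P_s\to\gamma_s\mathbf 1\mathbf 1^T+\gamma_nS_D.$$

For $s=n$, the limit is lower triangular, with all diagonal entries equal to $\gamma_n$.

For $s=1$, the limit is $\gamma_n(\beta\mathbf 1\mathbf 1^T+S_D)$ with $\beta=3/\gamma_n\ge9/5$. Let $z>1$ solve $z^D=(\beta+1)/(\beta-1)\le7/2$, and let $v=(1,z,\dots,z^{D-1})^T$. For $k=0,\dots,D-1$,

$$\big((\beta\mathbf 1\mathbf 1^T+S_D)v\big)_k=\frac{\beta(z^D-1)-1-z^D+(z+1)z^k}{z-1}=\frac{z+1}{z-1}\,z^k.$$

So $v$ is an eigenvector, with eigenvalue

$$\frac{z+1}{z-1}\ge\frac2{\log z}\ge\frac{2D}{\log(7/2)}>D.$$

Choosing $j$ large, then $\eta$ small, and then $\varepsilon$ small proves the theorem. ∎

Theorem 1 and Proposition 1 still apply to these instances. The faster asymptotic rate describes only the tail of a run with fixed statistics, whereas a tracking filter receives new errors at every iteration.

## VI. Conclusion

For smooth problems with fixed equality constraints and majorizing local solvers, we have shown that one step per turn minimizes the leading-order tracking error of computation-limited DASF, on every network and for every prescribed order. The same inequality bounds the effect of a communication overhead and the loss with respect to exact local solves. The asymptotic convergence rate can rank the step counts in the opposite way, by an arbitrarily large factor.

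The results compare constant step counts for a fixed solver and a fixed order, near a minimizer and with exact statistics. They do not cover fast drift, drift confined to a few directions, finite-batch noise, non-smooth costs, or inner solvers with momentum.

## Appendix: Common Majorizing Solvers

Condition (M1) is immediate in each case below. If (M2) is strict, then $W'\succ C_\star^THC_\star\succeq0$ on $\tilde{\mathcal T}$, which gives the definiteness required in (M3). For non-convex subproblems, the minimizer is understood to be the nearby one.

*1) Projected gradient descent.* Here $u=\langle\nabla\tilde f(\tilde X),Y-\tilde X\rangle_F+\|Y-\tilde X\|_F^2/(2\mu)$. Condition (M2) is strict if $1/\mu$ exceeds the largest eigenvalue of $\nabla^2\tilde f$ at the reference point. Without constraints, equality is also allowed.

*2) Damped Newton method.* For an unconstrained problem with a positive definite local Hessian, take the quadratic model with Hessian $\nabla^2\tilde f(\tilde X)/\mu$, where $0<\mu\le1$. Then $W'=W\succeq\nabla^2\tilde f\succ0$.

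*3) Regularized exact solver.* Here $u=\tilde f(Y)+\mu\|Y-\tilde X\|_F^2$, and (M2) is strict for $\mu>0$. The exact solver $\mu=0$ is included if $C_\star^THC_\star$ is positive definite on $\tilde{\mathcal T}$.

*4) Generalized power method.* Let $f=-\operatorname{tr}(X^TR_yX)$ with the constraint $X^TR_vX=I$, where $R_y\succeq0$ and $R_v\succ0$. Let the generalized eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ satisfy $\sigma_Q>\sigma_{Q+1}$, let $X^\star$ be a global minimizer, and let $C_\star$ have full column rank.

A combination of the compressed constraint gradients has the form $C_\star^TR_vX^\star\Omega$, with $\Omega$ symmetric. Multiplying it by $\tilde X_\star^T$ returns $\Omega$, so Assumption 2 holds.

Write $\tilde R_y=C^TR_yC$ and $\tilde R_v=C^TR_vC$. The linear model $u=-2\operatorname{tr}(Y^T\tilde R_y\tilde X)$ is minimized by the power step

$$Y=\tilde R_v^{-1}\tilde R_y\tilde X\,\big(\tilde X^T\tilde R_y\tilde R_v^{-1}\tilde R_y\tilde X\big)^{-1/2},$$

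which is continuous and equals $\tilde X_\star$ at the reference point. Since $\tilde f$ is concave, $W=0$ satisfies (M2). The multiplier matrix is $\Gamma=X^{\star T}R_yX^\star\succ0$, so $\langle\Delta,W'\Delta\rangle_F=2\operatorname{tr}(\Delta^T\tilde R_v\Delta\Gamma)>0$ for $\Delta\ne0$. This gives (M3).

For $Q=1$, we have $H=2(\sigma_1R_v-R_y)\succeq2(\sigma_1-\sigma_2)R_v$ on $\mathcal T$. Hence $C_\star^THC_\star\succeq(1-\sigma_2/\sigma_1)W'$ on $\tilde{\mathcal T}$. The two equalities in (10) then give $A^2\succeq(1-\sigma_2/\sigma_1)A$, that is, $\rho\le\sigma_2/\sigma_1$.
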